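\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\begin{document}

\title{Training quantum neural networks from random initialization is universal for quantum computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we prove that the variational quantum eigensolver, trained by plain gradient descent from uniformly random parameters, can carry out every quantum computation with polynomial overhead. The ansatz depends only on the size of the computation. It consists of Hadamard gates, CNOT gates and rotations with independent parameters, so every non-Clifford gate has to be learned. The computation is specified by a 7-local Hamiltonian. It is shown that the cost-function has no barren plateau and no spurious local minimum, and that gradient descent approaches the ground state in polynomially many steps, even when the gradients are estimated from measurements. At the random initial point, the cost-function and its gradient can be estimated classically in polynomial time, while predicting the outcome of the training is BQP-hard. Hence, unless $\mathrm{BPP}=\mathrm{BQP}$, classical simulability at initialization does not imply classical simulability of training.
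\end{abstract}

\section{Introduction}

A hybrid quantum-classical algorithm such as the variational quantum eigensolver (VQE)~\cite{peruzzo} minimizes the energy of a Hamiltonian over the states prepared by a parameterized quantum circuit (PQC). In its simplest form, the parameters are drawn at random and then updated by gradient descent. This can fail at the very first step, because the gradients may be exponentially small. That obstruction is called a barren plateau (BP)~\cite{mcclean}. Zhao and Gao~\cite{zg} studied it for arbitrary PQCs made of Hadamard gates, CNOT gates and rotations with independent uniform angles. They expressed the variance of the gradients as a tensor network, and called a PQC trainable when this variance is only polynomially small. Their trainable examples are the tree tensor network ansatz and the QCNN ansatz, with suitable input states.

A large variance leaves two questions open. The first is whether the training succeeds. Landscapes without BPs can be full of poor local minima~\cite{ak}, and training is NP-hard in general~\cite{bk,koh}. The second is whether a quantum computer is needed. Many PQCs without BPs can be simulated classically at random parameters, given suitable data about the input state~\cite{cerezo,angrisani,bermejo}. Angrisani et al.~\cite{angrisani} therefore asked whether a PQC that starts in a random, classically tractable region can be trained into a classically intractable region where the cost-function is optimal.

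Several earlier results come close to this question. Biamonte~\cite{biamonte} showed that minimizing a clock Hamiltonian is universal for quantum computation. There the minimizer is supplied by the simulated circuit, and no optimizer is shown to find it. Gil-Fuster et al.~\cite{gilfuster} constructed models that are gradient-trainable and not dequantizable, with the hard unitary placed in the model as a fixed, untrained part. Huang et al.~\cite{huang} obtained efficiently trainable generative models whose hardness concerns sampling. Convergence guarantees for the VQE are known when the number of parameters grows polynomially with the dimension of the relevant Hilbert space~\cite{you}, and there are guarantees for warm starts along an adiabatic path~\cite{zunkovic,puig}. Chen et al.~\cite{chen} found BQP-hard Hamiltonians without suboptimal local minima under thermal perturbations, but their algorithm cools the quantum state and involves no PQC.

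In this paper, we answer the question affirmatively inside the class of PQCs considered by Zhao and Gao. For each size, we construct a single ansatz. For each quantum circuit of that size, we construct a 7-local Hamiltonian whose unique ground state contains the output of the circuit (Theorem~\ref{thm:ground}). The resulting VQE has the following properties.
\begin{enumerate}
\item Every partial derivative has inverse-polynomial variance (Theorem~\ref{thm:var}).
\item Every critical point either prepares the ground state or has a direction of inverse-polynomial negative curvature (Theorem~\ref{thm:saddle}).
\item With high probability over a uniformly random initial point, gradient descent with a fixed step size approaches the ground state in polynomially many steps. Inverse-polynomial errors in the gradients are tolerated (Theorem~\ref{thm:main}, our main result).
\item The cost-function and its gradient can be estimated classically at the initial point (Theorem~\ref{thm:sim}). After one parameter is added, predicting its trained value or the trained energy is BQP-hard (Theorem~\ref{thm:bqp}).
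\end{enumerate}
Thus the VQE, including its initialization and its optimizer, is polynomially equivalent to the circuit model, as adiabatic computation is~\cite{aharonov}. To our knowledge, such an equivalence was not known before.

The Hamiltonian is a variant of the Feynman--Kitaev Hamiltonian~\cite{ksv}, whose ground state is prepared by gates controlled by a clock. The difficulty is that a controlled rotation consists of two Pauli rotations with correlated angles. With independent random angles, it acts even when its control is off, so the later gates scramble the signal needed to train the earlier ones. The main new ingredient is a weakly excited \emph{probe} qubit for each gate. Its energy detects whether the gate is switched off, and does not depend on the data or on the other data gates. The probe fixes the switched-off gate only up to a Pauli operator, and we show that the remaining parameters absorb all these Pauli operators exactly. The second ingredient is a clock that can itself be learned from local terms.

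Section~\ref{sec:pre} fixes the setting. The construction is presented in Section~\ref{sec:enc}, and its training is analyzed in Section~\ref{sec:train}. The longer proofs are collected in the appendices.

\section{Preliminary}\label{sec:pre}

\subsection{Parameterized quantum circuits and gradient descent}

For a Pauli string $P$, let $R_P(\theta)=e^{-i\theta P/2}$. We use the assumption of~\cite{zg} in its strictest reading, which allows neither fixed rotation angles nor shared parameters.

\begin{assumption}\label{ass}
The PQC $U(\theta)$ is made of Hadamard gates, CNOT gates and single-qubit rotations $R_X,R_Z$. Every rotation has its own parameter. Initially, the parameters $\theta_1,\dots,\theta_m$ are independent and uniform on $[-\pi,\pi]$.
\end{assumption}

If $P\neq I$ is a tensor product of $I$, $X$ and $Z$, then $R_P(\theta)$ is one $R_Z(\theta)$ conjugated by Hadamard and CNOT gates. Hence such rotations are allowed as well.

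Write $\ket{\psi(\theta)}=U(\theta)\ket{0\cdots0}$ and $\braket{O}=\bra{\psi(\theta)}O\ket{\psi(\theta)}$. By the parameter-shift rule~\cite{schuld}, $\partial_j\braket{O}$ is half the difference between the values of $\braket O$ at $\theta_j\pm\pi/2$. In particular, every partial derivative of $\braket O$, of any order, is bounded by $\|O\|$. For the cost-function $E=\braket{H}$, \emph{gradient descent with error $\zeta$} is any sequence
\begin{equation}\label{eq:gd}
\theta^{s+1}=\theta^s-\gamma\left(\nabla E(\theta^s)+\zeta^s\right),\qquad \|\zeta^s\|_\infty\le\zeta .
\end{equation}
The errors $\zeta^s$ may be chosen adversarially.

\subsection{Layouts and programs}

\begin{definition}
Let $T=2^h\ge4$. A \emph{layout} of size $T$ is a sequence $G_1,\dots,G_{T-1}$ of tensor products of $I,X,Z$ on $n\le T$ \emph{work qubits}. Each $G_t$ acts on at most two qubits, and each qubit is acted on by at most $17$ of the $G_t$. A \emph{program} is a vector $\alpha\in\mathbb R^{T-1}$. It describes the circuit $R_{G_{T-1}}(\alpha_{T-1})\cdots R_{G_1}(\alpha_1)$.
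\end{definition}

With polynomial overhead, every quantum circuit can be written on a line of qubits as a sequence of layers. Each layer consists of single-qubit gates followed by $R_{Z\otimes Z}$ gates on neighboring qubits.

\begin{lemma}\label{lem:layout}
For all $q$ and $D$, there is a layout of size $T=O(qD)$ with the following property. Every circuit $C$ with $q$ qubits and $D$ layers has a program with $\alpha_t=0$ for $t>T/2$ that maps $\ket{0^n}$ to $\ket{0^{n-q}}\otimes C\ket{0^q}$, up to a phase.
\end{lemma}
\begin{proof}
As in~\cite{ot}, we use a fresh row of $q$ qubits for each layer. On each row, we list the generators $Z,X,Z$ for every qubit and $Z\otimes Z$ for every neighboring pair. We then swap the row with the next one, if there is one. A swap consists of three CNOT gates, and a CNOT gate is proportional to $R_{Z\otimes I}(\frac\pi2)R_{I\otimes X}(\frac\pi2)R_{Z\otimes X}(-\frac\pi2)$. Each qubit meets at most $3+2+6+6=17$ generators, and there are at most $13qD$ generators in total. Take the least power of two $T\ge26qD$ and pad with $G_t=I$ and $\alpha_t=0$.
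\end{proof}

\subsection{Constants}

Throughout the paper, we set
\begin{equation}
\gamma=\frac1{12T},\qquad \delta=\frac1{100T^2},\qquad \eta=\delta^4,\qquad \lambda=T^{-K},
\end{equation}
where the integer $K$ is a sufficiently large absolute constant. We write $A\lesssim B$ if $A\le T^CB$ for an absolute constant $C$ \emph{that does not depend on $K$}. We write $O^*(B)$ for a quantity of absolute value $\lesssim B$. For example, $1/\gamma,1/\delta,1/\eta\lesssim1$.

For fixed $C$ and $a>0$, the inequality $T^C\lambda^a\ln(1/\lambda)\le1$ holds for all $T\geq 4$ once $K$ is large. We use finitely many inequalities of this type, and choose $K$ so that all of them hold.

\section{Encoding a quantum computation in a cost-function}\label{sec:enc}

Fix a layout. In addition to the work qubits, we use clock qubits $b_0,\dots,b_{h-1}$ and $c_1,\dots,c_{T-1}$, and probe qubits $e_1,\dots,e_{T-1}$. The symbols $c_0=1$ and $c_T=0$ denote constants.

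\subsection{The clock}

We store a time $\tau\in\{0,\dots,T-1\}$ both in Gray code and in unary. Let $\tau_k$ be the $k$-th binary digit of $\tau$, and let $\ket{\hat\tau}$ be the basis state with
\[
b_k=\tau_k\oplus\tau_{k+1},\qquad c_t=1\iff t\le\tau .
\]
The \emph{level} $k(t)$ of $t\in\{1,\dots,T-1\}$ is the largest $k$ such that $2^k$ divides $t$. Passing from time $t-1$ to time $t$ flips only $c_t$ and $b_{k(t)}$.

Let $t^\pm=t\pm2^{k(t)}$. The \emph{parents} of $t$ are $b_{k(t)}$ and those of $c_{t^-},c_{t^+}$ that are qubits. The latter have higher levels than $t$. For an assignment $x$ of bits to the parents, put
\[
F_t(x)=\begin{cases}1&\text{if }c_{t^+}=1,\\ 0&\text{if }c_{t^-}=c_{t^+}=0,\\ b_{k(t)}\oplus t_{k(t)+1}&\text{if }c_{t^-}=1,\ c_{t^+}=0.\end{cases}
\]
If $t^-\le\tau<t^+$, then $\tau_{k(t)+1}=t_{k(t)+1}$, and $\tau\ge t$ holds exactly when $\tau_{k(t)}=1$. Hence every $\ket{\hat\tau}$ satisfies all the equations $c_t=F_t$. These equations determine $c$ from $b$, level by level, so they have no other solution. We call a pair $(t,x)$ \emph{legal} if the parents of $t$ take the value $x$ in some $\ket{\hat\tau}$.

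\subsection{The ansatz}

Let $\Gamma_t=G_tZ_{e_t}$. For a set $S$ of qubits, let $Z_S$ be the product of their $Z$ operators. The PQC $U(\theta)$ has three stages.
\begin{enumerate}
\item Apply a Hadamard gate to each $b_k$. Then, for each $t$ in order of decreasing level and each subset $S$ of the parents of $t$, apply $R_{Z_SX_{c_t}}(\xi_{t,S})$.
\item Apply $R_X(\varphi_t)$ to each probe $e_t$ and $R_X(\chi_i)$ to each work qubit $i$.
\item For $t=1,\dots,T-1$, apply the \emph{block} $R_{\Gamma_t}(\vartheta_t)\,R_{\Gamma_tZ_{c_t}}(\vartheta'_t)$.
\end{enumerate}
This PQC satisfies Assumption~\ref{ass}. It has at most $4T$ qubits and $m<12T$ parameters, and it does not depend on the program.

As in a uniformly controlled rotation~\cite{mottonen}, the first stage applies $R_X(\beta_{t,x})$ to $c_t$ when the parents have the value $x$. Block $t$ acts as $R_{\Gamma_t}(u_t)$ when $c_t=0$ and as $R_{\Gamma_t}(v_t)$ when $c_t=1$. Here
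\[
\beta_{t,x}=\sum_S(-1)^{\sum_{j\in S}x_j}\,\xi_{t,S},\qquad u_t=\vartheta_t+\vartheta_t',\qquad v_t=\vartheta_t-\vartheta_t' .
\]
We call $(\beta,\varphi,u,v,\chi)$ the \emph{effective angles} and use them as coordinates in the analysis. The change of coordinates is block diagonal, and its blocks are $\pm1$ Hadamard matrices of sizes $\kappa\in\{1,2,4,8\}$. This has three consequences.
\begin{itemize}
\item Eq.~\eqref{eq:gd} changes an effective angle by $-\gamma\kappa$ times the corresponding partial derivative of $E$, plus an error of at most $8\gamma\zeta$. We have $\kappa=1$ for $\varphi,\chi$, $\kappa=2$ for $u,v$, and $\kappa\ge2$ for $\beta$.
\item Partial derivatives of $\braket O$ in the effective angles are again bounded by $\|O\|$.
\item Initially, the effective angles are independent and uniform modulo $2\pi$, because a nonsingular integer matrix preserves the uniform measure on the torus.
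\end{itemize}

\subsection{The Hamiltonian}

Fix a program $\alpha$. Put $V_t=R_{\Gamma_t}(\alpha_t)$ and $\ket\eta=R_X(\eta)\ket0$. Let $\Pi[\cdots]$ be the projector onto the basis states that satisfy the condition in the brackets. We use the weights $w_t=8^{k(t)-h}\ge T^{-3}$ and the Hermitian involutions
\[
B_t=X_{b_{k(t)}}\left(-i\ket1\!\bra0_{c_t}V_t+i\ket0\!\bra1_{c_t}V_t^\dagger\right).
\]
The Hamiltonian is $H=H_1+\lambda^2H_2+\lambda^3H_3$, where
\begin{align}
H_1&=\sum_t w_t\,\Pi[c_t\ne F_t],\\
H_2&=\sum_t\Pi[c_t=0]\,\bigl(I-\proj\eta\bigr)_{e_t},\\
H_3&=\sum_{i=1}^n\Pi[c_1=0]\,\proj1_i+\sum_t\Pi[c_{t-1}=1,\,c_{t+1}=0]\,\frac{I-B_t}2 .
\end{align}
It is a positive combination of $O(T)$ projectors, each acting on at most seven qubits. We have $\|H_1\|\le1/6$, $\|H_2\|\le T$ and $\|H_3\|\le2T$, so $\|H\|\le1$.

Let $\ket\Omega=\ket\eta^{\otimes(T-1)}\ket{0^n}$, and define the history state
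\[
\ket\Psi=\frac1{\sqrt T}\sum_{\tau=0}^{T-1}(-i)^\tau\ket{\hat\tau}\otimes V_\tau\cdots V_1\ket\Omega .
\]

\begin{theorem}\label{thm:ground}
We have $H\ket\Psi=0$ and $H\ge\lambda^{7/2}(I-\proj\Psi)$. Suppose that the program comes from Lemma~\ref{lem:layout}, and that $c_{T/2}$ and the probes of $\ket\Psi$ are measured. With probability at least $0.495$, the outcome is $c_{T/2}=1$ and $e=0$. The last $q$ work qubits are then in the state $C\ket{0^q}$.
\end{theorem}
\begin{proof}
The subspace in which the clock lies in the span of the $\ket{\hat\tau}$ is invariant under every term of $H$. On its orthogonal complement, $H\ge T^{-3}$. On a vector $\sum_\tau(-i)^\tau\ket{\hat\tau}\otimes\psi_\tau$, the second sum in $H_3$ has the value
\begin{equation}\label{eq:prop}
\frac12\sum_t\|\psi_t-V_t\psi_{t-1}\|^2 .
\end{equation}
The probe $e_t$ is untouched at times $\tau<t$. It follows that $H\ket\Psi=0$.

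Now write $\psi_\tau=V_\tau\cdots V_1f_\tau$ and $f=\braket{\Omega|f_0}\ket\Omega$. We keep Eq.~\eqref{eq:prop} and the contribution of $\tau=0$ to the other terms. This shows that the energy $\mathcal E$ of the vector satisfies
\[
\mathcal E\ge\frac{\lambda^3}2\Bigl(\|f_0-f\|^2+\sum_t\|f_t-f_{t-1}\|^2\Bigr).
\]
By the Cauchy--Schwarz inequality, $\sum_\tau\|f_\tau-f\|^2\le2T^2\mathcal E/\lambda^3\le\lambda^{-7/2}\mathcal E$. The left-hand side is the squared distance from the vector to a multiple of $\ket\Psi$, so the gap bound follows.

Finally, $c_{T/2}=1$ has probability $1/2$. Every $V_t$ commutes with the $Z$ operators of the probes. Hence, at every time, the outcome $e=0$ has probability $\cos^{2(T-1)}(\eta/2)\ge0.99$. On this outcome, $V_t$ acts as $R_{G_t}(\alpha_t)$.
\end{proof}

\subsection{The cost-function}

Write $E=E_1+\lambda^2E_2+\lambda^3E_3$ with $E_j=\braket{H_j}$, and put
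\[
y_{t,x}=\beta_{t,x}-\pi F_t(x),\qquad g(\varphi,u)=\tfrac12\left(1-\cos\eta\cos\varphi-\sin\eta\sin\varphi\cos u\right).
\]
Suppose that the clock of $\ket{\psi(\theta)}$ is measured. Let $p_{t,x}$ be the probability that the parents of $t$ have the value $x$, and let $p_t$ be the probability that $c_t=0$. Both depend only on $\beta$.

\begin{definition}
A point is \emph{calibrated} if, modulo $2\pi$, we have $y_{t,x}=0$ for every legal $(t,x)$ and $(\varphi_t,u_t)\in\{(\eta,0),(-\eta,\pi)\}$ for every $t$.
\end{definition}

\begin{lemma}\label{lem:cost}
The three parts of the cost-function have the following form.
\begin{enumerate}
\item[(a)] $E_1$ depends only on $\beta$. As a function of one $y_{t,x}$, it equals $\mathrm{const}-A_{t,x}\cos y_{t,x}$. The coefficient $A_{t,x}$ depends only on the cosines of the other $y$'s, and
\[
\tfrac13w_t\,p_{t,x}\le A_{t,x}\le\tfrac23w_t\,p_{t,x}.
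\]
\item[(b)] If all legal $y$'s of levels above $k(t)$ are within $1/T$ of $2\pi\mathbb Z$, then $p_{t,x}\ge1/(2T)$ for every legal $(t,x)$. If the hypothesis holds at all levels, then $p_t\ge1/(2T)$ for every $t$.
\item[(c)] At every point, $E_2=\sum_tp_t\,g(\varphi_t,u_t)$.
\item[(d)] At a calibrated point, $E_1=E_2=0$ and
\begin{equation}\label{eq:E3}
E_3=\frac1T\sum_t\Bigl(1-\cos\frac{v_t-v_t^*}2\Bigr)+\frac1{2T}\sum_i\bigl(1-\cos(\chi_i-\chi_i^*)\bigr).
\end{equation}
Here $v_t^*\in\{\alpha_t,-\alpha_t\}+\pi\mathbb Z$ and $\chi_i^*\in\{0,\pi\}$ depend only on $\alpha$, on $u$ and on the legal $\beta$'s.
\end{enumerate}
\end{lemma}
\begin{proof}
The measured clock is a classical probabilistic circuit, in which each node outweighs all its descendants. At a calibrated point, the switched-off blocks are Pauli operators and can be moved to the input. Appendix~\ref{app:cost} contains the details.
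\end{proof}

At small energies, the cost-function satisfies a Polyak--\L ojasiewicz inequality~\cite{polyak}.

\begin{lemma}\label{lem:pl}
If $E(\theta)\le\lambda^{7/2}$, then $\|\nabla E(\theta)\|_2^2\ge\lambda^4E(\theta)$.
\end{lemma}
\begin{proof}
This is shown in Appendix~\ref{app:pl}.
\end{proof}

We will also use the following observation. Each $E_j$ is nonnegative and has second derivatives bounded by $2T$. Hence it is $O^*(d^2)$ at distance $d$ from one of its zeros. Since $E_1$ depends only on $\beta$, every zero $\theta^*$ of $E$ satisfies
\begin{equation}\label{eq:near}
\beta-\beta^*=O^*(\lambda^2)\ \text{ and }\ \theta-\theta^*=O^*(\lambda)\quad\Longrightarrow\quad E(\theta)=O^*(\lambda^4)\le\tfrac12\lambda^{7/2}.
\end{equation}

Finally, $g$ is invariant under $(\varphi,u)\mapsto(-\varphi,u+\pi)$, and
\begin{equation}\label{eq:dg}
2\,\partial_\varphi g=\varrho(u)\sin\bigl(\varphi-\nu(u)\bigr),\qquad 2\,\partial_ug=\sin\eta\sin\varphi\sin u .
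\end{equation}
Here $\nu(u)=\arctan(\tan\eta\cos u)$ and $\varrho(u)=(\cos^2\eta+\sin^2\eta\cos^2u)^{1/2}\in[\frac12,1]$. Note that $|\nu|\le\eta$ and $|\nu'|\le2\eta$.

\section{Analyzing the training of the ansatz}\label{sec:train}

Theorems~\ref{thm:var}--\ref{thm:sim} hold for every layout and every program.

\subsection{The variance of gradients}

The ansatz has polynomial depth, but it is trainable in the sense of~\cite{zg}.

\begin{theorem}\label{thm:var}
Under Assumption~\ref{ass}, $\mathbf{Var}(\partial E/\partial\theta_j)\ge\lambda^7$ for every $j$.
\end{theorem}
\begin{proof}
The clock parameters receive a signal from $H_1$, and the probes and the blocks receive one from $H_2$. The parameters $\chi_i$ receive a signal from $H_3$, because each work qubit meets boundedly many blocks. The estimates are carried out in Appendix~\ref{app:var}.
\end{proof}

\subsection{Local minima}

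\begin{theorem}\label{thm:saddle}
If $\nabla E(\theta)=0$, then either $E(\theta)=0$ or the Hessian of $E$ at $\theta$ has an eigenvalue below $-\lambda^4$. In particular, every local minimum prepares the ground state $\ket\Psi$, up to a phase.
\end{theorem}
\begin{proof}
The optimality conditions force the clock, then the probes, and then the remaining angles close to a zero of $E$, where Lemma~\ref{lem:pl} applies. Appendix~\ref{app:saddle} gives the argument in full.
\end{proof}

\subsection{Gradient descent}

Theorem~\ref{thm:saddle} does not bound the time that gradient descent spends near saddle points. For this, we have to follow the whole trajectory.

\begin{theorem}\label{thm:main}
With probability at least $1-1/T$, a uniformly random $\theta^0\in[-\pi,\pi]^m$ has the following property. Let $0<\varepsilon\le1$, and run gradient descent from $\theta^0$ with step size $1/(12T)$ and error $\lambda^4\varepsilon$. Then, for all $s\ge\lambda^{-5}\ln(2/\varepsilon)$,
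\[
E(\theta^s)\le\lambda^{7/2}\varepsilon^2\qquad\text{and}\qquad|\braket{\Psi|\psi(\theta^s)}|^2\ge1-\varepsilon^2 .
\]
\end{theorem}
\begin{proof}
All parameters are updated at every step, but the weights $1,\lambda^2,\lambda^3$ separate the time scales. First the clock is learned, level by level. Next the probes calibrate the blocks. Then the gates and the input are learned, according to Eq.~\eqref{eq:E3}. Finally Lemma~\ref{lem:pl} gives geometric convergence. These four phases are analyzed in Appendix~\ref{app:main}.
\end{proof}

By the parameter-shift rule and Hoeffding's inequality, $\mathrm{poly}(T,1/\varepsilon)$ measurements provide the required accuracy in all $\lceil\lambda^{-5}\ln(2/\varepsilon)\rceil$ steps, with probability at least $1-1/T$. Together with Lemma~\ref{lem:layout} and Theorem~\ref{thm:ground}, this shows that the VQE prepares the output state of any quantum circuit, to inverse-polynomial accuracy, in polynomial time. The optimizer sees the circuit only through estimates of the energy.

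\subsection{Classical simulation before and after training}

The algorithm of~\cite{angrisani} requires locally scrambling layers, which our ansatz does not have. However, the probes suppress long Pauli paths, and this leads to a polynomial-time algorithm.

\begin{theorem}\label{thm:sim}
Let $P$ be a Pauli string of weight at most $7$. A randomized classical algorithm, given $\theta$, estimates $\braket P$ in time $\mathrm{poly}(T,1/\varepsilon)$, with mean squared error at most $\varepsilon^2$ over uniformly random $\theta$. The same holds for $E$ and for each of its partial derivatives.
\end{theorem}
\begin{proof}
The algorithm is described and analyzed in Appendix~\ref{app:sim}.
\end{proof}

Now let $C$ be a circuit whose output qubit reads $1$ with probability at least $0.9$ ($C$ \emph{accepts}) or at most $0.1$ ($C$ \emph{rejects}). Deciding which is the case is BQP-hard. Use the program of Lemma~\ref{lem:layout}, and let $\Pi_{\rm out}$ be the projector onto $c_{T/2}=1$ and output $1$. By Theorem~\ref{thm:ground} and its proof, $p^*=\bra\Psi\Pi_{\rm out}\ket\Psi$ is at least $0.44$ in the first case and at most $0.06$ in the second. So the two-qubit observable $\Pi_{\rm out}$ is easy to estimate before the training and BQP-hard to estimate after it.

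The answer can also be made to appear in the trained parameters. Add a qubit $r$ with the single gate $R_X(\omega)$, put $\mu=\lambda^6$, and let
\[
H'=H+\mu\left(\Pi_{\rm out}\otimes\proj0_r+\tfrac13\proj1_r\right).
\]
Theorem~\ref{thm:sim} clearly extends to $\braket{H'}$ and its gradient.

\begin{theorem}\label{thm:bqp}
The ground energy of $H'$ is $\mu/3$ if $C$ accepts and at most $0.06\mu$ if $C$ rejects. Run gradient descent on $\braket{H'}$ from a uniformly random point, with step size $1/(12T)$ and error $\lambda^7$, for $\lambda^{-7}$ steps. With probability at least $1-1/T$,
\begin{enumerate}
\item the final energy is within $0.01\mu$ of the ground energy, and
\item modulo $2\pi$, the final $\omega$ is within $0.01$ of $\pi$ if $C$ accepts, and within $0.01$ of $0$ if $C$ rejects.
\end{enumerate}
Hence a polynomial-time classical algorithm that predicts the final energy or the final $\omega$ to this accuracy would imply $\mathrm{BPP}=\mathrm{BQP}$.
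\end{theorem}
\begin{proof}
For the original parameters, the new term is a small error in the gradient, so Theorem~\ref{thm:main} applies. Afterwards, $\omega$ moves according to the sign of $\frac13-p^*$. Appendix~\ref{app:bqp} completes the proof.
\end{proof}

\section{Discussion}

We have shown that the PQCs of Assumption~\ref{ass} include a family that has no BP, has no spurious local minimum, can be trained in polynomial time from a random point, and is universal for quantum computation. Neither a warm start nor a fixed non-Clifford gate is needed. The variance of gradients and the error of an average-case simulation are both integrals over the initial distribution. Theorems~\ref{thm:sim} and~\ref{thm:bqp} show that gradient descent can leave the classically easy region in polynomial time, even when that region carries almost all of this distribution.

The result concerns computational power, and it does not give a practical algorithm. The exponent $K$ is large and we have not optimized it. The Hamiltonians are engineered, their weights span a polynomial range, and they are not geometrically local. The gates are assumed to be noiseless. It would be interesting to know whether the same theorem holds for two-body interactions of comparable strength on a lattice, and whether probes can help to train deep circuits for Hamiltonians from physics or chemistry.

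\appendix

\section{Proof of lemma 2}\label{app:cost}

(a) After a clock qubit has been prepared, it is used only through its $Z$ operator. Hence the measured clock has the following distribution. The string $b$ is uniform, and the $c_t$ are drawn in order of decreasing level. Given the value $x$ of its parents, $c_t$ differs from $F_t(x)$ with probability $(1-\cos y_{t,x})/2$.

The expected penalty $E_1$ is affine in this probability, with slope $p_{t,x}\Delta$. Here $\Delta$ is the change of the conditional expected penalty when $c_t$ is set wrongly instead of correctly. The term $t$ contributes $w_t$ to $\Delta$, and the only other terms that contribute belong to descendants of $t$.

If $c_t$ is a parent of $t'$, then $[t'^-,t'^+]\subset[t^-,t^+]$. So all descendants of $t$ lie strictly between $t^-$ and $t^+$. This interval contains $2^j$ indices of level $k(t)-j$ for $1\le j\le k(t)$. Their total weight is at most $w_t\sum_{j\ge1}2^j8^{-j}=w_t/3$. Therefore $\frac23w_t\le\Delta\le\frac43w_t$, and we take $A_{t,x}=p_{t,x}\Delta/2$.

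(b) Let $x$ occur in $\ket{\hat\tau}$. With probability $1/T$, the string $b$ is the Gray code of $\tau$. As long as no node is set wrongly, only legal pairs occur. By the union bound, all nodes of levels above $k(t)$ are then set correctly with probability at least $1-T\cdot(2T)^{-2}\ge1/2$. The second claim follows in the same way with $\tau=0$.

(c) The term $t$ of $H_2$ commutes with all later blocks. Just before block $t$, the probe $e_t$ is unentangled and in the state $R_X(\varphi_t)\ket0$. On the subspace where $c_t=0$ and $G_t=\pm1$, the block applies $R_Z(\pm u_t)$ to the probe. For both signs,
\[
1-\left|\bra\eta R_Z(\pm u_t)R_X(\varphi_t)\ket0\right|^2=g(\varphi_t,u_t).
\]

(d) At a calibrated point, the first stage prepares $T^{-1/2}\sum_\tau\sigma'_\tau(-i)^\tau\ket{\hat\tau}$. The signs $\sigma'_\tau$ are determined by the legal $\beta$'s. Thus $E_1=0$, and $E_2=0$ by (c).

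Since $u_t\in\pi\mathbb Z$, the operator $Q_t=R_{\Gamma_t}(u_t)$ equals $I$ or $\Gamma_t$ up to a phase. At time $\tau$, block $t$ acts as $Q_t$ if $t>\tau$, and as $R_{\Gamma_t}(v_t-u_t)Q_t$ if $t\le\tau$. We move all the $Q_t$ to the input side. This multiplies the angle $v_t-u_t$ by the sign $\sigma_t$ with which $\Gamma_t$ commutes with $Q_{T-1}\cdots Q_{t+1}$. Neither $\sigma_t$ nor $Q=Q_{T-1}\cdots Q_1$ depends on $\tau$. Hence $\ket{\psi(\theta)}=\sum_\tau(-i)^\tau\ket{\hat\tau}\otimes\psi_\tau$, where
\[
\psi_0=\frac{\sigma'_0}{\sqrt T}\,Q\,\Bigl(\bigotimes_tR_X(\varphi_t)\ket0\otimes\bigotimes_iR_X(\chi_i)\ket0\Bigr),\qquad
\psi_t=\sigma'_t\sigma'_{t-1}R_{\Gamma_t}\bigl(\sigma_t(v_t-u_t)\bigr)\psi_{t-1}.
\]
The Hermitian part of $R_{\Gamma_t}(a)$ is $\cos(a/2)I$, and $\|\psi_\tau\|^2=1/T$. So the term $t$ of Eq.~\eqref{eq:prop} equals
\[
\frac1T\Bigl(1-\sigma'_t\sigma'_{t-1}\cos\frac{v_t-u_t-\sigma_t\alpha_t}2\Bigr).
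\]
This is the term $t$ of Eq.~\eqref{eq:E3}, with $v_t^*=u_t+\sigma_t\alpha_t+\pi(1-\sigma'_t\sigma'_{t-1})$. The first sum in $H_3$ involves only $\psi_0$. It gives the second sum in Eq.~\eqref{eq:E3}, with $\chi_i^*=0$ if $Q$ commutes with $Z_i$ and $\chi^*_i=\pi$ otherwise.\qed

\section{Proof of lemma 3}\label{app:pl}

The hypothesis implies $E_j\le\lambda^{1/2}$ for $j=1,2,3$. We first construct a zero $\theta^*$ of $E$ close to $\theta$.

Let $(t,x)$ occur in $\ket{\hat\tau}$. Given that $b$ is the Gray code of $\tau$, some node is set wrongly with probability at least $\sin^2(y_{t,x}/2)$. Hence $E_1\ge T^{-4}\sin^2(y_{t,x}/2)$, and every legal $y$ is within $O^*(\sqrt{E_1})$ of $2\pi\mathbb Z$.

Lemma~\ref{lem:cost}(b,c) now gives $g(\varphi_t,u_t)\le2TE_2$. By the symmetry and the periodicity of $g$, we may assume $\varphi_t\in[0,\pi]$ and $u_t\in[-\pi,\pi]$. Then both terms in
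\[
2g=\bigl(1-\cos(\varphi_t-\eta)\bigr)+\sin\eta\sin\varphi_t\,(1-\cos u_t)
\]
are nonnegative. The first term gives $|\varphi_t-\eta|\lesssim\sqrt{E_2}$, and thus $\sin\varphi_t\ge\eta/4$. The second term then gives $|u_t|\lesssim\sqrt{E_2}$.

So we can reach a calibrated point by moving $\beta$ by $O^*(\sqrt{E_1})$ and $\varphi,u$ by $O^*(\sqrt{E_2})$. The function $\sqrt{E_3}=\|H_3^{1/2}\psi(\theta)\|$ has Lipschitz constant $O^*(1)$. Hence the value of $E_3$ at the calibrated point is $O^*(E_1+E_2+E_3)$. By Eq.~\eqref{eq:E3}, a further move of $v,\chi$ by $O^*(\sqrt{E_1+E_2+E_3})$ leads to a zero $\theta^*$ of $E$.

Let $d_1$, $d_2$ and $d_3$ be the largest displacements among $\beta$, among $(\beta,\varphi,u)$ and among all effective angles, respectively. With $(\lambda_1,\lambda_2,\lambda_3)=(1,\lambda^2,\lambda^3)$, we have shown that
\[
\lambda_jd_j^2\lesssim\lambda_j(E_1+\dots+E_j)\le E,\qquad d_j\lesssim\lambda^{1/4}.
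\]
Consider $f_j(a)=E_j(\theta^*+a(\theta-\theta^*))$. It satisfies $f_j(0)=f_j'(0)=0$. Since $E_j$ depends only on the angles that enter $d_j$, we have $|f_j'''|\lesssim d_j^3$. Taylor's formula gives $f_j'(1)=2f_j(1)+O^*(d_j^3)$. Summing with the weights $\lambda_j$, we obtain
\[
\nabla E(\theta)\cdot(\theta-\theta^*)=2E+O^*(\lambda^{1/4}E)\ge E .
\]
Moreover, $\|\theta-\theta^*\|_2^2\lesssim d_3^2\lesssim E/\lambda^3$, so $\|\theta-\theta^*\|_2^2\le E/\lambda^4$. The Cauchy--Schwarz inequality finishes the proof.\qed

\section{Proof of theorem 2}\label{app:var}

Every partial derivative has mean zero by periodicity. So it suffices to show that its $L^2$ norm under the uniform distribution is $\gtrsim\lambda^3$.

\emph{The parameters $\xi_{t,S}$.} By Lemma~\ref{lem:cost}(a), $\partial E_1/\partial\xi_{t,S}=\sum_x\pm A_{t,x}\sin y_{t,x}$. The summands are orthogonal, as one sees by changing the sign of one $y_{t,x}$. Since $\sum_xp_{t,x}^2\ge1/8$, the squared norm is
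\[
\frac12\sum_x\mathbf E[A_{t,x}^2]\ge\frac{w_t^2}{144}\gtrsim1 .
\]
The other parts of $E$ contribute only $O^*(\lambda^2)$.

\emph{The parameters $\varphi_t,\vartheta_t,\vartheta_t'$.} By Lemma~\ref{lem:cost}(c), the derivative is $\lambda^2p_t\,\partial_\varphi g+O^*(\lambda^3)$ for the first parameter and $\lambda^2p_t\,\partial_ug+O^*(\lambda^3)$ for the other two. The variable $p_t$ has mean $1/2$ and is independent of $(\varphi_t,u_t)$. Both derivatives of $g$ have norm at least $\frac14\sin\eta$. Hence the norm is $\gtrsim\lambda^2$.

\emph{The parameters $\chi_i$.} Here $\partial E/\partial\chi_i=\lambda^3\partial E_3/\partial\chi_i$. Let $J$ be the set of those $t$ for which $G_t$ anticommutes with $Z_i$, so that $|J|\le17$. We compute the correlation of the derivative with
\[
f=\sin\chi_i\prod_{t\in J}\cos\vartheta_t\cos\vartheta_t' .
\]
For Pauli strings $P$ and $\Gamma$,
\begin{equation}\label{eq:branch}
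R_\Gamma(\vartheta)^\dagger PR_\Gamma(\vartheta)=\begin{cases}P&\text{if }P\Gamma=\Gamma P,\\ \cos\vartheta\,P+\sin\vartheta\,i\Gamma P&\text{otherwise.}\end{cases}
\end{equation}
Averaging over $\vartheta$ keeps the commuting strings and removes the others. Averaging with the weight $\cos\vartheta$ removes the commuting strings and halves the others.

Thus a string of $H_3$ survives the weighted average over the third stage exactly when it anticommutes with both generators of each block in $J$ and commutes with both generators of every other block. It is then multiplied by $4^{-|J|}$. A surviving string commutes with every $Z_{c_t}$, so it does not come from any $B_t$. Among the remaining terms, only $-\frac12\Pi[c_1=0]Z_i$ has an expectation after the second stage that depends on $\chi_i$. This term survives, and its expectation is $-\frac12p_1\cos\chi_i$. Therefore
\[
\mathbf E\left[f\,\frac{\partial E_3}{\partial\chi_i}\right]=4^{-|J|}\,\mathbf E\left[\tfrac12p_1\sin^2\chi_i\right]\ge\frac{4^{-17}}8 .
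\]
Since $|f|\le1$, the claim follows.\qed

\section{Proof of theorem 3}\label{app:saddle}

Suppose that $\nabla E=0$ and $\nabla^2E\succeq-\lambda^4I$. The same conditions hold in the effective angles, because the map from them to $\theta$ is a linear contraction. We have to show that $E=0$.

For a legal pair, Lemma~\ref{lem:cost}(a) gives $A_{t,x}\sin y_{t,x}=O^*(\lambda^2)$ and $A_{t,x}\cos y_{t,x}\ge-O^*(\lambda^2)$. We go through the levels from the top. Lemma~\ref{lem:cost}(a,b) gives $A_{t,x}\ge1/(6T^4)$, so $y_{t,x}$ is within $O^*(\lambda^2)$ of $2\pi\mathbb Z$. This bound is the same at every level and is less than $1/T$, so the induction continues. In particular, $p_t\ge1/(2T)$ for all $t$.

By Lemma~\ref{lem:cost}(c), at each $(\varphi,u)=(\varphi_t,u_t)$ we now have $\nabla g=O^*(\lambda)$ and $\nabla^2g\succeq-O^*(\lambda)I$. Eq.~\eqref{eq:dg} and the identity $2\partial_\varphi^2g=\varrho\cos(\varphi-\nu)$ show that $\varphi=\nu(u)+O^*(\lambda)$ modulo $2\pi$. Since $\sin\nu=\sin\eta\cos u/\varrho$, the condition on $\partial_ug$ gives $\cos u\sin u=O^*(\lambda)$. So either $\cos u$ or $\sin u$ is $O^*(\lambda)$.

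In the first case, $\varphi=O^*(\lambda)$ modulo $2\pi$, and
\[
2\nabla^2g=\begin{pmatrix}\cos\eta&\pm\sin\eta\\ \pm\sin\eta&0\end{pmatrix}+O^*(\lambda).
\]
The displayed matrix has determinant $-\sin^2\eta$ and norm at most $2$. It therefore has an eigenvalue at most $-\frac12\sin^2\eta$, which is a contradiction. Hence $\sin u=O^*(\lambda)$, and $(\varphi,u)$ is within $O^*(\lambda)$ of $(\eta,0)$ or $(-\eta,\pi)$ modulo $2\pi$.

Thus there is a calibrated point at distance $O^*(\lambda)$ with the same $v$ and $\chi$. At $\theta$, the first derivatives of $E_3$ in $v_t$ and $\chi_i$ vanish, and the corresponding second derivatives are at least $-\lambda$. Let $y$ be $(v_t-v_t^*)/2$ or $\chi_i-\chi_i^*$. Comparing with Eq.~\eqref{eq:E3}, we obtain $\sin y=O^*(\lambda)$ and $\cos y\ge-O^*(\lambda)$. So each such $y$ is within $O^*(\lambda)$ of $2\pi\mathbb Z$. Eq.~\eqref{eq:near} gives $E\le\lambda^{7/2}$, and Lemma~\ref{lem:pl} then gives $E=0$.\qed

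\section{Proof of theorem 4}\label{app:main}

The first three phases rely on the same scalar recursion.

\begin{lemma}\label{lem:scalar}
Consider a finite or infinite sequence with $y_{s+1}=y_s-a_s\sin y_s+z_s$. Assume that $0<a\le a_s\le1$, $|z_s|\le z\le a\delta/2$ and $|y_0|\le\pi-\delta$. Put $r=\pi z/(a\delta)$. Then
\[
|y_s|\le\max\{|y_0|,r\}\qquad\text{and}\qquad|y_s|\le\pi e^{-a\delta s/\pi}+r .
\]
\end{lemma}
\begin{proof}
On $[0,\pi]$ we have $y(1-y/\pi)\le\sin y\le y$. Hence $|y_s|\le\pi-\delta$ implies
\[
|y_{s+1}|\le\Bigl(1-\frac{a\delta}\pi\Bigr)|y_s|+\frac{a\delta}\pi\,r .
\]
Since $r\le\pi/2$, both claims follow by induction.
\end{proof}

We call $a_s$ the \emph{rate} and $z_s$ the \emph{perturbation}.

\paragraph{The initial point.}
Call $\theta^0$ \emph{good} if the following distances are all at least $4\delta$:
\begin{itemize}
\item from each $\beta_{t,x}$, $\varphi_t$ and $\chi_i$ to $\pi\mathbb Z$;
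\item from each $u_t$ to $\frac\pi2+\pi\mathbb Z$;
\item from each $v_t$ to $\{\alpha_t,-\alpha_t\}+\pi\mathbb Z$.
\end{itemize}
Each of the $m$ conditions fails with probability at most $32\delta/(2\pi)<6\delta$. So $\theta^0$ is good with probability at least $1-72T\delta\ge1-1/T$. We fix a good point, and the rest of the proof is deterministic.

\paragraph{Phase 1: the clock.}
Shift each legal $y=y_{t,x}$ by a fixed multiple of $2\pi$, so that initially $|y|\le\pi-4\delta$. By Lemma~\ref{lem:cost}(a), it is updated as
\[
y\leftarrow y-\gamma\kappa A_{t,x}\sin y+z_s,\qquad 0\le\gamma\kappa A_{t,x}\le1,\qquad|z_s|\le z,
\]
with a common bound $z\lesssim\lambda^2$. While $|y|\le\pi$, one step increases $|y|$ by at most $z$. Put
\[
a=\frac{\gamma}{3T^4},\qquad r=\frac{\pi z}{a\delta}\lesssim\lambda^2,\qquad \ell=\Bigl\lceil\frac\pi{a\delta}\ln\frac\pi{\lambda^2}\Bigr\rceil\lesssim\ln\frac1\lambda .
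\]
We claim that from step $j\ell$ onwards, all legal $y$'s of the top $j$ levels satisfy $|y|\le\lambda^2+r\le1/T$. Assume this for $j-1$, and consider a legal $y$ of the next level. At step $(j-1)\ell$, we have $|y|\le\pi-4\delta+h\ell z\le\pi-\delta$. From that step onwards, its rate is at least $a$ by Lemma~\ref{lem:cost}(a,b). Lemma~\ref{lem:scalar} now proves the claim for $j$.

Hence, from step $S_1=h\ell\lesssim\ln(1/\lambda)$ onwards, every legal $y$ is $O^*(\lambda^2)$ and every $p_t$ is at least $1/(2T)$. Nothing is required of the angles $\beta_{t,x}$ that are not legal.

\paragraph{Phase 2: the probes.}
Fix $t$ and write $(\varphi,u)=(\varphi_t,u_t)$. These angles move by $O^*(\lambda^2)$ per step, and so by at most $\delta$ before step $S_1$. By the symmetry and the periodicity of $g$, we may assume that $|\varphi|\le\pi-3\delta$ and $|u|\le\frac\pi2-3\delta$ at step $S_1$. Let $\bar a=\gamma\lambda^2/2$. From step $S_1$ onwards, Eq.~\eqref{eq:dg} gives
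\begin{align}
\varphi&\leftarrow\varphi-\bar a\,p_t\,\varrho(u)\sin\bigl(\varphi-\nu(u)\bigr)+O^*(\lambda^3),\\
u&\leftarrow u-2\bar a\,p_t\sin\eta\sin\varphi\sin u+O^*(\lambda^3).\label{eq:u}
\end{align}

We first show that $\varphi$ approaches $\nu(u)$ before $u$ has moved appreciably. One step changes $u$ by at most $3\bar a\eta$, and hence changes $\nu(u)$ by at most $6\bar a\eta^2$. So $y=\varphi-\nu(u)$ satisfies the hypotheses of Lemma~\ref{lem:scalar} with $a=\bar a/(4T)$ and $z=7\bar a\eta^2$. After
\[
\ell'=\Bigl\lceil\frac{8\pi T}{\bar a\delta}\ln\frac1\eta\Bigr\rceil\lesssim\lambda^{-2}
\]
steps, and at all later steps, we have
\[
|y|\le\pi\eta^2+\frac{28\pi T\eta^2}\delta\le\frac{\eta\delta}4 .
\]
During these $\ell'$ steps, $u$ moves by at most
\[
3\bar a\eta\ell'\le\frac{80T\eta}\delta\ln\frac1\eta=320T\delta^3\ln\frac1\delta\le320T\delta^2\le\delta .
\]
Hence $|u|\le\frac\pi2-2\delta$ at step $S_1+\ell'$.

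Next we show that $u$ approaches zero. As long as $|u|\le\frac\pi2-2\delta$, we have $\cos u\ge\delta$ and $\nu(u)\ge\eta\delta/2$. It follows that $\eta\delta/4\le\varphi\le2\eta$. Thus Eq.~\eqref{eq:u} has the form required in Lemma~\ref{lem:scalar}, with rate $\gtrsim\lambda^2$ and perturbation $O^*(\lambda^3)$, so that $r\lesssim\lambda$. By induction, the first bound of that lemma shows that $|u|\le\frac\pi2-2\delta$ is never violated. The second bound shows that $u=O^*(\lambda)$ after $O^*(\lambda^{-2}\ln(1/\lambda))$ further steps, and at all later steps.

From then on, $u$ changes by only $O^*(\lambda^3)$ per step. The perturbation of $y$ is therefore $O^*(\lambda^3)$, and another application of Lemma~\ref{lem:scalar} gives $y=O^*(\lambda)$. Since $\nu(0)=\eta$, we obtain $\varphi=\eta+O^*(\lambda)$.

In conclusion, there is a step $S_2\lesssim\lambda^{-2}\ln(1/\lambda)$ with the following property. From $S_2$ onwards, the legal $\beta$'s stay within $O^*(\lambda^2)$, and $\varphi,u$ stay within $O^*(\lambda)$, of \emph{fixed} calibrated values.

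\paragraph{Phase 3: the gates and the input.}
These fixed values determine $v^*$ and $\chi^*$ in Lemma~\ref{lem:cost}(d). The angles $v$ and $\chi$ move by $O^*(\lambda^3)$ per step, and so by at most $\delta$ before step $S_2$. Let $y$ be $(v_t-v_t^*)/2$ or $\chi_i-\chi_i^*$. Since $\theta^0$ is good, $y$ is at distance at least $\delta$ from $\pi\mathbb Z$ at step $S_2$. After a shift by a multiple of $2\pi$, we have $|y|\le\pi-\delta$.

From step $S_2$ onwards, the derivatives of $E_3$ in $v$ and $\chi$ differ from those of Eq.~\eqref{eq:E3} by $O^*(\lambda)$. For both kinds of $y$, this gives
\[
y\leftarrow y-\frac{\gamma\lambda^3}{2T}\sin y+O^*(\lambda^4).
\]
By Lemma~\ref{lem:scalar}, all these $y$'s are $O^*(\lambda)$ at some step $S_3\lesssim\lambda^{-3}\ln(1/\lambda)$. In particular, $S_3\le\lambda^{-4}$. Eq.~\eqref{eq:near} gives $E(\theta^{S_3})\le\frac12\lambda^{7/2}$.

\paragraph{Phase 4: geometric convergence.}
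The Hessian of $E$ in the parameters $\theta$ has norm at most $m\|H\|\le1/\gamma$. Hence Eq.~\eqref{eq:gd} implies
\[
E(\theta^{s+1})\le E(\theta^s)-\frac\gamma2\|\nabla E(\theta^s)\|_2^2+\frac\gamma2\|\zeta^s\|_2^2 .
\]
Put $\rho=\gamma\lambda^4/2$. We have $\|\zeta^s\|_2^2\le m\lambda^8\varepsilon^2$ and $m\lambda^4\le\frac12\lambda^{7/2}$. As long as $E(\theta^s)\le\lambda^{7/2}$, Lemma~\ref{lem:pl} therefore gives
\[
E(\theta^{s+1})\le(1-\rho)E(\theta^s)+\rho\cdot\tfrac12\lambda^{7/2}\varepsilon^2 .
\]
By induction, this holds for all $s\ge S_3$, and
\[
E(\theta^s)\le\tfrac12\lambda^{7/2}\left(e^{-\rho(s-S_3)}+\varepsilon^2\right).
\]
If $s\ge\lambda^{-5}\ln(2/\varepsilon)$, then $s-S_3\ge2\rho^{-1}\ln(1/\varepsilon)$, and so $E(\theta^s)\le\lambda^{7/2}\varepsilon^2$. The bound on the fidelity follows from Theorem~\ref{thm:ground}.\qed

\section{Proof of theorem 5}\label{app:sim}

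Let $\ket\Phi$ be the state after the second stage. We propagate $P$ backwards through the third stage using Eq.~\eqref{eq:branch}, as in~\cite{nemkov}. This produces a binary tree. A leaf $L$ at depth $d_L$ carries a signed Pauli string $P_L$ and a product $M_L$ of $d_L$ sines and cosines of distinct parameters. We have
\[
\braket P=\sum_LM_L\bra\Phi P_L\ket\Phi .
\]
For any two distinct leaves, there is a parameter whose cosine occurs in one and whose sine occurs in the other. Hence the summands are orthogonal. Discarding the leaves with $d_L>\ell$ therefore causes the mean squared error
\begin{equation}\label{eq:mse}
\sum_{d_L>\ell}2^{-d_L}\,\mathbf E\left[\bra\Phi P_L\ket\Phi^2\right].
\end{equation}

Call block $t$ \emph{free} if $P$ acts trivially on $c_t$ and $e_t$. At most seven blocks are not free. No other block acts on $c_t$ or $e_t$, so a string that arrives at a free block commutes with both of its generators or with neither. In the latter case it branches twice, since the two generators commute. Exactly two of the four continuations leave a $Z$ on $e_t$, and this contributes a factor $\cos\varphi_t$ to $\bra\Phi P_L\ket\Phi$.

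Let $N_L$ be the number of free blocks at which $L$ branches, and let $N'_L$ be the number of those that leave a $Z$. Then $\mathbf E[\bra\Phi P_L\ket\Phi^2]\le2^{-N_L'}$. Draw a leaf with probability $2^{-d_L}$, by tossing a fair coin at each branching. At each free block where it branches, the quantity $(4/3)^{N}2^{-N'}$ is multiplied by $4/3$ or $2/3$ with equal probability. So this quantity has mean one. Since $d_L>\ell$ implies $N_L>(\ell-14)/2$, the error in Eq.~\eqref{eq:mse} is at most $(3/4)^{(\ell-14)/2}$. We may thus take $\ell=O(\ln(2/\varepsilon))$. There are at most $2^\ell$ remaining leaves, and they can be listed in time $2^\ell\,\mathrm{poly}(T)$.

For each of these leaves, $\bra\Phi P_L\ket\Phi$ is a product of single-qubit expectations and one factor $\bra{\Phi_0}Q\ket{\Phi_0}$. Here $\ket{\Phi_0}$ is the state of the clock after the first stage, and $Q$ is a Pauli string. The amplitudes of $\ket{\Phi_0}$ are explicit products, and a basis state $j$ can be drawn with probability $|\braket{j|\Phi_0}|^2$ as in Appendix~\ref{app:cost}. Following~\cite{vdn}, we use the estimator $\bra jQ\ket{\Phi_0}/\braket{j|\Phi_0}$. It is unbiased and has second moment at most one. Hence $O(4^\ell/\varepsilon^2)$ samples per leaf are sufficient.

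Finally, $H$ is a sum of $O(T)$ Pauli strings of weight at most seven with bounded coefficients. The derivatives are obtained from the parameter-shift rule, because a shifted uniform point is again uniform modulo $2\pi$.\qed

\section{Proof of theorem 6}\label{app:bqp}

The operator $Z_r$ commutes with $H'$. In the sector $r=1$, the lowest energy is $\mu/3$. In the sector $r=0$, it is at most $\mu p^*$. A minimizer in the latter sector has $\braket H\le\mu$, so by Theorem~\ref{thm:ground} it is within trace distance $\lambda^{5/4}$ of $\ket\Psi$. Its energy is therefore at least $\mu(p^*-\lambda^{5/4})$. This proves the statement on the ground energy, and shows that it is within $\mu\lambda^{5/4}$ of $\mu\min\{p^*,\frac13\}$.

The new cost-function is
\begin{equation}\label{eq:Eprime}
\braket{H'}=E+\mu\left(\braket{\Pi_{\rm out}}\cos^2\frac\omega2+\frac13\sin^2\frac\omega2\right).
\end{equation}
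Assume that $\theta^0$ is good in the sense of Appendix~\ref{app:main}, and that $\omega$ starts at distance at least $4\delta$ from $\pi\mathbb Z$. This fails with probability at most $6\delta(m+1)\le1/T$.

The original parameters perform gradient descent on $E$ with error $\mu+\lambda^7\le2\lambda^6$. We apply Theorem~\ref{thm:main} with $\varepsilon=2\lambda^2$. From step $S=\lceil2\lambda^{-5}\ln(1/\lambda)\rceil$ onwards, we have $E\le4\lambda^{15/2}$ and $|\braket{\Pi_{\rm out}}-p^*|\le2\lambda^2$. In particular, $\frac13-\braket{\Pi_{\rm out}}$ has a constant sign and absolute value at least $0.1$.

The new parameter is updated as
\[
\omega\leftarrow\omega-\frac{\gamma\mu}2\Bigl(\frac13-\braket{\Pi_{\rm out}}\Bigr)\sin\omega+z_s,\qquad|z_s|\le\gamma\lambda^7 .
\]
Before step $S$, it moves by $O^*(\lambda\ln(1/\lambda))\le\delta$. Let $y=\omega$ if $C$ rejects and $y=\omega-\pi$ if $C$ accepts, shifted by a multiple of $2\pi$ so that $|y|\le\pi-\delta$ at step $S$. Lemma~\ref{lem:scalar} applies with $a=\gamma\mu/20$ and $z=\gamma\lambda^7$. Since $S\le\lambda^{-7}/2$, it gives $y=O^*(\lambda)$ at step $\lambda^{-7}$. By Eq.~\eqref{eq:Eprime}, the final energy is $\mu\left(\min\{p^*,\frac13\}+O^*(\lambda)\right)$. Both claims follow, and either of the two trained quantities decides whether $C$ accepts.\qed

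\end{document}
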